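\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}
\def\QED{\mbox{\rule[0pt]{1.5ex}{1.5ex}}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\supp}{\operatorname{supp}}
\allowdisplaybreaks

\begin{document}
\title{The Vanishing-Error Rate Region of Minimal Secure Computation Encodes Finite Geometries and Has No Single-Letter Formula with Bounded Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In minimal secure computation, Alice and Bob share randomness and each send one message to Carol, who must learn a function of their inputs and nothing else. We study the rate region for long blocks of independent memoryless inputs, with vanishing error and vanishing leakage rate. For every function with distinct rows, we characterize the rates available to Bob when Alice's rate equals the entropy of her input. They are exactly the rates obtained by compressing a zero-error, perfectly secure {\em scalar} code of expand-and-randomize type, whose alphabets may be infinite.

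As a result, the region depends on the arithmetic of the input distribution. For a fixed $2\times2$ function, an explicit rate pair is achievable if and only if Alice's bit equals $1$ with probability $1/n$ for an integer $n$. For a fixed $3\times2$ function, the condition is that a symmetric design with given parameters exists, which covers projective planes and Hadamard matrices. For a fixed $4\times3$ function, it is that a given integer is a prime power. Hence, even for binary inputs, the region has no single-letter or finite-letter formula whose auxiliary alphabets are bounded independently of the input distribution. For the AND of uniform bits, we use algebraic curves to attain Alice's least possible rate, $1.311\ldots$ bits, at a finite rate for Bob, and we show that the two users cannot both attain this rate.
\end{abstract}

\section{Introduction}
Information theory considers a coding problem solved when its rate region is written as an optimization of entropies over a few random variables with bounded alphabets. Such a {\em single-letter} formula is often possible because long blocks remove the integrality constraints of short codes. A source of entropy $H$ can be compressed to $H$ bits per symbol whether or not its probabilities are powers of $1/2$. This work asks whether secure computation has a solution of this kind.

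We consider the minimal model of Feige, Kilian, and Naor \cite{FKN}, also called private simultaneous messages \cite{IK}. Alice holds $W$, Bob holds $V$, and they share a random variable that is hidden from Carol. Each sends one codeword to Carol, who should learn $f(W,V)$ and nothing more. For one evaluation of a worst-case function, there are lower bounds linear in the input length \cite{AHMS} and recent protocols of quasipolynomial size \cite{QPSM}. Exact rates are known for particular functions \cite{DPP,ZS}. Zhao and Sun \cite{ZS} construct codes by {\em expanding} the inputs into a finite field or ring and then {\em randomizing} them. They show that these codes are optimal for independent uniform inputs when the expansion is no larger than the input alphabets. They also point to the lack of converse results, and note that with vanishing error the rate region is open even for AND.

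The main contribution of this work is a converse that extracts an exact algebraic structure from an optimal sequence of block codes. To see what it says, consider the {\em switch} function in Fig.~\ref{fig:switch}, which is Example 6 of \cite{ZS} with the users exchanged. Alice holds a bit with $\Pr(W=1)=\alpha$. Bob holds a uniform bit $V$, and Carol should see $W$ only when $V=1$.

\begin{figure}[h]
\[
\begin{array}{c|cc}
f & 0 & 1\\ \hline
0 & \bot & 0\\
1 & \bot & 1
\end{array}
\quad\overset{\mbox{\scriptsize Expand}}{\longrightarrow}\quad
\begin{array}{c|cc}
 & 0 & 1\\ \hline
\{1,2\} & \bot & 0\\
0 & \bot & 1
\end{array}
\quad\overset{\mbox{\scriptsize Randomize}}{\longrightarrow}\quad
\begin{array}{c|cc}
 & \bot & \gamma\\ \hline
\{\gamma+1,\gamma+2\} & \bot & 0\\
\gamma & \bot & 1
\end{array}
\]
\caption{\small A code for the switch function with $\alpha=1/3$. Rows belong to Alice and columns to Bob. The last table is labeled by the transmitted symbols, where $\gamma$ is uniform over $\mathbb{Z}_3$.}\label{fig:switch}
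\end{figure}

Suppose $\alpha=1/n$. Alice expands $W=1$ to $0\in\mathbb{Z}_n$ and $W=0$ to a random non-zero element, and adds a shared uniform $\gamma\in\mathbb{Z}_n$. Bob reveals $\gamma$ when $V=1$. Over a long block, Alice can spend her free choices on landing in a small codebook, which reduces her rate to $H(W)$. Thus the rate pair
\begin{equation}
\Big(H(W),\ 1+\tfrac12\log\tfrac1\alpha\Big) \label{eq:pair}
\end{equation}
is achievable. One might expect the integrality of $1/\alpha$ to be an artifact of this scheme. We prove that it is necessary. For no other $\alpha$ can block codes approach (\ref{eq:pair}), even with vanishing error and weak security.

Our first main result (Theorem \ref{thm:main}) explains this for all functions with distinct rows and independent inputs. When Alice's rate is $H(W)$, every achievable rate of Bob is achieved by a scalar code of the above kind, possibly over infinite alphabets. The idea is to let Alice encode many independent inputs with the same common randomness. Because her rate is minimal, the extra codewords tell Carol almost nothing about that randomness. In the limit, the index set of these copies becomes the expanded alphabet.

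Our second main result is that the rate regions of fixed small functions encode finite geometry (Theorems \ref{thm:design} and \ref{thm:field}). For one $3\times2$ function, with Alice's distribution proportional to $(1,r,r^2)$ for an integer $r\ge2$, an explicit rate pair is achievable exactly when a projective plane of order $r$ exists. The pair is therefore achievable for $r=9$ and $r=11$, and not for $r=10$. For one $4\times3$ function the corresponding pair requires a finite field of order $r$. The switch function alone rules out every finite-letter formula with alphabets bounded independently of the input distribution (Theorem \ref{thm:noformula}).

Finally we turn to AND, where Alice's rate must exceed $H(W)$ (Theorem \ref{thm:and}). For uniform bits, an expand-and-randomize code over a function field lowers her rate from the $1.561\ldots$ bits of \cite{ZS} to the optimal $1.311\ldots$ bits. Bob's rate is then finite, and it must be at least $1.5$ bits. We do not determine the whole region of AND.

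The closest earlier results concern a single input symbol. Hiwatashi and Eriguchi \cite{HE} use permutation groups to characterize the functions that can be computed securely with messages no longer than the inputs. Proposition \ref{prop:free} is a counterpart for block codes. Ho, Chan, Grant, and Uduwerelle \cite{Ho} study zero-error perfect ciphers whose ciphertext is independent of the key. These are the scalar codes for the switch function, and the bound $\log(1/\alpha)$ on the key entropy of such a cipher is theirs. What is new here is that such one-shot constraints survive block coding, errors, and leakage. Our use of copies is in the spirit of \cite{ZY}.

The question of which problems have single-letter solutions goes back to K\"orner \cite{Korner}. Negative results are known for channels with memory \cite{Agarwal}, and there are recent uncomputability results for index coding \cite{Undec} and Gaussian networks \cite{Gauss}. In the other direction, Li \cite{Li} gives very general single-letter formulas by allowing unbounded alphabets and nested quantifiers. Our negative result needs only three users and independent memoryless bits, a setting in which the region without security is a quadrant \cite{HK}.

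\section{Problem Statement}
Let $f$ be a function on $\cW\times\cV$, where $\cW$ and $\cV$ are finite. Throughout, the inputs $W\sim p$ and $V\sim q$ are {\em independent} and have full support, and the rows $f(w,\cdot)$ are {\em distinct}. We write $F=f(W,V)$ and $q_{\min}=\min_v q(v)$. Logarithms are to base $2$, and $h$ is the binary entropy function.

A code of length $L$ operates on $L$ i.i.d.\ copies $(\vec W,\vec V,\vec F)$ of $(W,V,F)$. Alice and Bob share a random variable $Z$ that is independent of the inputs. Its size is not restricted, and any private coins are included in it. Alice sends $X$, a function of $(\vec W,Z)$, and Bob sends $Y$, a function of $(\vec V,Z)$. Carol estimates $\vec F$ from $(X,Y)$.

A pair $(R_1,R_2)$ of real numbers is {\em achievable} if there is a sequence of codes with $L\to\infty$ in which $X$ has at most $LR_1+o(L)$ bits, $Y$ has at most $LR_2+o(L)$ bits, and
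\begin{align}
\mbox{(Correctness)}\quad &\Pr(\mbox{Carol's estimate}\neq\vec F)\to0,\label{eq:cor}\\
\mbox{(Security)}\quad &I(\vec W,\vec V;X,Y\mid\vec F)=o(L).\label{eq:sec}
\end{align}
The left side of (\ref{eq:sec}) is called the {\em leakage}. The set of achievable pairs is the {\em rate region} $\mathcal{R}_f(p,q)$. It is closed, by a diagonal argument. By Fano's inequality, (\ref{eq:cor}) implies $H(\vec F\mid X,Y)=o(L)$.

\section{The Main Coding Theorem}
We begin with the scalar codes. Alice's alphabet is expanded to a probability space, and a randomizer decides which points stand for which input.

\begin{definition}[Balanced Code]
A balanced code consists of a standard probability space $(\Omega,\mu)$, a randomizer $\gamma$ with countably many values, and the following maps.
\begin{enumerate}
\item For each value $c$ of $\gamma$, a measurable map $\xi_c:\Omega\to\cW$ with $\mu(\xi_c=w)=p(w)$ for all $w$.
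\item An encoder $b$ and a decoder $d$ with $d(\omega,b(c,v))=f(\xi_c(\omega),v)$ for all $c,v$ and almost all $\omega$.
\end{enumerate}
The randomizer is independent of the inputs. Alice sends a point $A$ drawn from $\mu$ conditioned on $\{\xi_\gamma=W\}$, and Bob sends $B=b(\gamma,V)$. The code is secure if $(A,B)-F-(W,V)$ is a Markov chain.
\end{definition}

By a value of a discrete random variable we always mean a value of positive probability, and we identify subsets of $\Omega$ that differ by a null set. Because of the first condition, the same joint distribution is obtained by taking $A\sim\mu$, $\gamma$, and $V$ {\em independent} and setting $W=\xi_\gamma(A)$.

\begin{example}\label{ex:switch}
For the switch function with $\alpha=1/n$, let $\mu$ and $\gamma$ be uniform over $\mathbb{Z}_n$. Let $\xi_c(\omega)=1$ if and only if $\omega=c$, and let $b(c,0)=\bot$ and $b(c,1)=c$. When $V=0$, Carol sees only $A$, which is independent of $W$. When $V=1$, the output determines both inputs. So the code is secure, and $H(B)=H(V)+q(1)\log n$.
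\end{example}

\begin{theorem}\label{thm:main}
Let the inputs be independent with full support, and let $f$ have distinct rows. Every achievable pair has $R_1\ge H(W)$. The pair $(H(W),R_2)$ is achievable if and only if there is a secure balanced code with $H(B)\le R_2$. In that case it is also achievable with leakage tending to $0$.
\end{theorem}

The proof is presented in Sections \ref{sec:conv} and \ref{sec:ach}. By the last sentence of the theorem, all the characterizations in this section hold for both weak and strong security.

To apply the theorem, we write the security of a balanced code pointwise. Let $\rho(w,v\mid y)=\Pr(W=w,V=v\mid F=y)$. Since $A$ is independent of $(\gamma,V)$, the code is secure if and only if, for almost all $\omega$ and all $b,w,v$,
\begin{equation}
\Pr\big(B=b,\ \xi_\gamma(\omega)=w,\ V=v\big)=\Pr(B=b)\,\rho\big(w,v\mid d(\omega,b)\big).\label{eq:point}
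\end{equation}
Join $w$ and $w'$ if $f(w,v)=f(w',v)$ for some $v$, and call $f$ {\em connected} if this graph on $\cW$ is connected.

\begin{lemma}\label{lem:cover}
If $f$ is connected, then every secure balanced code has $\Pr(\xi_\gamma(\omega)=w)=p(w)$ for all $w$ and almost all $\omega$.
\end{lemma}

{\it Proof:} Summing (\ref{eq:point}) over $b$ gives
\[
\frac{\Pr(\xi_\gamma(\omega)=w)}{p(w)}=\frac{\Pr(d(\omega,B)=f(w,v))}{\Pr(F=f(w,v))}.
\]
So the left side takes the same value at adjacent $w,w'$. It is therefore constant, and the constant is $1$. \hfill\QED

\subsection{Integrality and single-letter formulas}

\begin{theorem}\label{thm:switch}
Let $f$ be the switch function, let $V$ be uniform, and let $\Pr(W=1)=\alpha\in(0,1)$. If $(h(\alpha),R_2)$ is achievable, then $R_2\ge1+\frac12\log\frac1\alpha$. Equality is achievable if and only if $1/\alpha$ is an integer.
\end{theorem}

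{\it Proof:} Take a secure balanced code and consider the random set $S=\{\omega:\xi_\gamma(\omega)=1\}$. The function $d(\cdot,B)$ determines $V$, and it determines $S$ when $V=1$. Hence $H(B)\ge1+\frac12H(S)$.

By Lemma \ref{lem:cover}, almost every point lies in $S$ with probability $\alpha$. Every value of $S$ is a set of positive measure, so it has probability at most $\alpha$. Thus $H(S)\ge\log\frac1\alpha$. Equality requires every value to have probability exactly $\alpha$, and then $1/\alpha$ is the number of values. Theorem \ref{thm:main} and Example \ref{ex:switch} complete the proof. \hfill\QED

\medskip
There is no universally accepted definition of a single-letter formula, so we use a broad one.

\begin{definition}[Finite-Letter Formula]\label{def:formula}
The rate region of $f$ has a finite-letter formula if the set $\{(p,q,R_1,R_2):(R_1,R_2)\in\mathcal{R}_f(p,q)\}$ is defined by a first-order formula over the real numbers that uses $+,\times,<,\exp$ and real constants.
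\end{definition}

A joint distribution on fixed finite alphabets is a finite list of real numbers, and its entropies can be expressed with $\exp$. So the definition covers any fixed number of letters and of auxiliary variables, provided that their alphabets are bounded independently of $(p,q)$. It allows Markov and algebraic constraints, nested minima and maxima, unions, intersections, closures, and convex hulls.

\begin{theorem}\label{thm:noformula}
The rate region of the switch function with independent binary inputs has no finite-letter formula in the sense of Definition \ref{def:formula}.
\end{theorem}

{\it Proof:} By Wilkie's theorem \cite{Wilkie}, the real exponential field is o-minimal. That is, every subset of $\mathbb{R}$ defined by such a formula is a finite union of points and intervals. A formula for the region would give a formula for the set of $\alpha$ for which (\ref{eq:pair}) is achievable. By Theorem \ref{thm:switch}, this set is $\{1/2,1/3,1/4,\ldots\}$. \hfill\QED

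\subsection{Symmetric designs and finite fields}
For $m\ge2$, let $\cW=\{0,\ldots,m\}$ and $\cV=\{0,\ldots,m-1\}$, and define the {\em threshold} function
\[
f_m(w,v)=\big(v,\ \one[w\le v]\big).
\]
Carol learns Bob's threshold and whether Alice's input exceeds it. This function is connected and has distinct rows.

A {\em symmetric $(n,k)$ design}, $1<k<n$, consists of $n$ points and $n$ distinct blocks of $k$ points each, such that every point lies in $k$ blocks and every two points lie in $k(k-1)/(n-1)$ blocks.

\begin{theorem}\label{thm:design}
Consider $f_2$ with $p=(\alpha,\beta-\alpha,1-\beta)$, where $0<\alpha<\beta<1$. The pair
\begin{equation}
\Big(H(W),\ H(V)+\log\tfrac1\alpha\Big)\label{eq:dpair}
\end{equation}
is achievable if and only if $n=1/\alpha$ and $k=\beta/\alpha$ are integers and a symmetric $(n,k)$ design exists.
\end{theorem}

\begin{theorem}\label{thm:field}
Let $r\ge2$ be an integer, $n=1+r+r^2+r^3$, and $n'=(r^2+1)(r^2+r+1)$. Consider $f_3$ with $p=(1,r,r^2,r^3)/n$. The pair
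\[
\Big(H(W),\ H(V)+\big(q(0)+q(2)\big)\log n+q(1)\log n'\Big)
\]
is achievable if and only if $r$ is a prime power.
\end{theorem}

Before the proofs, we spell out two cases of Theorem \ref{thm:design}. The facts about designs can be found in \cite{BJL}.

\begin{example}
Let $r\ge2$ be an integer. For $p=(1,r,r^2)/(1+r+r^2)$, the pair (\ref{eq:dpair}) is achievable if and only if there is a projective plane of order $r$. So it is achievable for all prime powers $r$, and it is not achievable for $r=6$ \cite{BR} or $r=10$ \cite{Lam}. For $p=(1,2r-2,2r)/(4r-1)$, it is achievable if and only if there is a Hadamard matrix of order $4r$. Thus the rate region of one $3\times2$ function decides both existence problems for every order.
\end{example}

Given a secure balanced code for $f_m$, define the nested random sets $S_v=\{\omega:\xi_\gamma(\omega)\le v\}$. The function $d(\cdot,B)$ determines $(V,S_V)$, so
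\begin{equation}
H(B)\ge H(V)+\sum_v q(v)H(S_v).\label{eq:HB}
\end{equation}
Summing (\ref{eq:point}) over the values of $B$ with a given $(V,S_V)$, we find that for almost all $\omega$,
\begin{equation}
\Pr\big(\xi_\gamma(\omega)=w\mid S_v\big)=
\begin{cases}\Pr(W=w\mid W\le v),&\omega\in S_v,\\ \Pr(W=w\mid W>v),&\omega\notin S_v.\end{cases}\label{eq:flag}
\end{equation}
Conversely, nested random sets with $\mu(S_v)=\Pr(W\le v)$ that satisfy (\ref{eq:flag}) give a secure balanced code with $B=(V,S_V)$, for which (\ref{eq:HB}) is an equality. The following lemma is a weighted form of Fisher's inequality and of the usual count of pairs in a design.

\begin{lemma}\label{lem:fisher}
In a secure balanced code for $f_m$, let $S=S_0$ and $T=S_v$ for some $v\ge1$. Let $\alpha=\mu(S)$ and $\beta=\mu(T)$.
\begin{enumerate}
\item[(a)] We have $H(S)\ge\log\frac1\alpha$, $\ H(T)\ge\log\frac1\alpha$, and $H(T)\ge\log\frac{1-\alpha}{\beta(\beta-\alpha)}$.
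\item[(b)] If $H(T)=\log\frac1\alpha$, then $T$ is uniform over $1/\alpha$ values.
\item[(c)] If $H(S)=\log\frac1\alpha$, then the values of $S$ partition $\Omega$ into $n=1/\alpha$ sets, which we call points. Every value of $T$ is a union of $k=\beta n$ points, and any two distinct points are both in $T$ with probability $\frac{k(k-1)}{n(n-1)}$.
\end{enumerate}
\end{lemma}

{\it Proof:} By Lemma \ref{lem:cover}, $\E\one_S=\alpha$ and $\E\one_T=\beta$ almost everywhere. As in Theorem \ref{thm:switch}, every value of $S$ has probability at most $\alpha$, which gives the first bound.

Consider $\bar S=\one_S-\alpha$ and $\bar T=\one_T-\beta$ as elements of $L^2(\mu)$. By (\ref{eq:flag}),
\begin{equation}
\E[\bar T\mid S]=\frac{1-\beta}{1-\alpha}\,\bar S,\qquad \E[\bar S\mid T]=\frac\alpha\beta\,\bar T.\label{eq:cond}
\end{equation}
Computing $\E\langle\bar S,\phi\rangle\langle\bar T,\psi\rangle$ in two ways gives, for all $\phi,\psi\in L^2(\mu)$,
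\begin{equation}
\E\langle\bar T,\phi\rangle\langle\bar T,\psi\rangle=\frac{\beta(1-\beta)}{\alpha(1-\alpha)}\ \E\langle\bar S,\phi\rangle\langle\bar S,\psi\rangle.\label{eq:cov}
\end{equation}
Let $T_0$ be a value of $T$, with probability $\pi$. Take $\phi=\psi=\one_{T_0}-\beta$, which has integral $0$ and squared norm $N=\beta(1-\beta)$. By the Cauchy--Schwarz inequality,
\[
\E\langle\bar S,\phi\rangle^2=\E\Big(\int_S\phi\,d\mu\Big)^2\le\alpha\,\E\int_S\phi^2\,d\mu=\alpha^2N.
\]
So (\ref{eq:cov}) gives $\E\langle\bar T,\phi\rangle^2\le N^2\alpha/(1-\alpha)$. On the other hand, $\langle\bar T,\phi\rangle$ has mean $0$ and equals $N$ when $T=T_0$. Hence $\pi<1$, and its second moment is at least
\[
\pi N^2+\frac{(\pi N)^2}{1-\pi}=\frac{N^2\pi}{1-\pi}.
\]
Thus $\pi\le\alpha$, which proves the second bound and (b).

For the third bound, draw $\omega$ from $\mu$ conditioned on $S$. Then $T-S-\omega$ is a Markov chain and $\omega\sim\mu$. By (\ref{eq:cond}), the density of $\omega$ given $T$ is $\one_T/\beta$. So $I(T;S)\ge I(T;\omega)=\log\frac1\beta$. Given $S$, almost every element outside $S$ lies in $T$ with probability $\frac{\beta-\alpha}{1-\alpha}$, and $T\setminus S$ has positive measure. So no value of $T$ has larger conditional probability, and $H(T\mid S)\ge\log\frac{1-\alpha}{\beta-\alpha}$. Adding the two estimates proves the bound.

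In (c), $S$ is uniform over $n$ values, and $\E\one_S=1/n$ says that they partition $\Omega$. Since $\E[\one_S\mid T]=\frac\alpha\beta\one_T$, every value of $T$ is a union of points. Now apply (\ref{eq:cov}) to the indicators of two distinct points. The right side does not depend on the two points. The left side is $\alpha^2\big(\Pr(\mbox{both are in }T)-\beta^2\big)$. So this probability is the same for all pairs, and counting the pairs in $T$ gives its value. \hfill\QED

\medskip
{\it Proof of Theorem \ref{thm:design}:} Suppose (\ref{eq:dpair}) is achievable. By Theorem \ref{thm:main}, (\ref{eq:HB}), and Lemma \ref{lem:fisher}(a), some secure balanced code has $H(S_0)=H(S_1)=\log\frac1\alpha$. By (b) and (c), the values of $S_0$ and $S_1$ are the points and blocks of a symmetric $(n,k)$ design. Here each point lies in $k$ blocks because $\E\one_{S_1}=k/n$.

Conversely, let $\mu$ be uniform over the points of a design, and let $(S_0,S_1)$ be a uniformly chosen incident point and block. Given $S_0$, any other point lies in $S_1$ with probability $\frac{k-1}{n-1}$. Given $S_1$, the point $S_0$ is uniform in it. This is (\ref{eq:flag}), and $H(S_0)=H(S_1)=\log n$. \hfill\QED

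\medskip
{\it Proof of Theorem \ref{thm:field}:} If $r$ is a prime power, let $\mu$ be uniform over the points of the three-dimensional projective space over $\mathbb{F}_r$. This space has $n$ points, $n'$ lines, and $n$ planes. Let $S_0\subset S_1\subset S_2$ be a uniformly chosen flag. The stabilizer of a subspace is transitive on the points inside it and on the points outside it, which gives (\ref{eq:flag}).

For the converse we argue as in the characterization of projective spaces by Dembowski and Wagner \cite{DW}. Lemma \ref{lem:fisher}(a) gives $H(S_0),H(S_2)\ge\log n$ and $H(S_1)\ge\log\frac{n(n-1)}{(r+1)r}=\log n'$. If the pair is achievable, then some secure balanced code meets all three bounds with equality. Call the values of $S_0,S_1,S_2$ points, lines, and planes. As above, the planes form a symmetric $(n,r^2+r+1)$ design, so two points lie in exactly $r+1$ planes. By Lemma \ref{lem:fisher}(c), a line has $r+1$ points, and two points are both in $S_1$ with probability $1/n'$. So every line has probability at most $1/n'$, and $H(S_1)=\log n'$ forces equality. Hence two points lie on exactly one line.

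Fix a line. By (\ref{eq:flag}), the planes containing it cover the $r^2(r+1)$ points outside it. Each covers $r^2$ of them, so at least $r+1$ planes contain the line. These are then all the planes through any two of its points. It follows that a plane contains the line through any two of its points. Having $r^2+r+1$ points, it is a projective plane, so any two of its lines meet. Moreover every triangle lies in a plane. Therefore a line that meets two sides of a triangle in distinct points meets the third side.

The points and lines thus form a projective space. Its dimension is at least $3$ because it properly contains a plane. By the Veblen--Young theorem \cite{BeuR}, every projective space of dimension at least $3$ is coordinatized by a division ring. Here the division ring has $r$ elements, so $r$ is a prime power. \hfill\QED

\subsection{When security is free}
Proposition 1 of \cite{ZS} gives a sufficient condition for security to cost no rate. Theorem \ref{thm:main} gives the exact condition. A {\em symmetry} is a pair of permutations $(\sigma,\tau)$ of $\cW$ and $\cV$ that preserve $p$ and $q$ and satisfy $f(\sigma w,\tau v)=f(w,v)$ for all $w,v$.

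\begin{proposition}\label{prop:free}
Suppose that $f$ also has distinct columns. Then $(H(W),H(V))$ is achievable if and only if every level set of $f$ is a single orbit of the group of symmetries.
\end{proposition}

{\it Proof:} If the level sets are orbits, let $\gamma=(\sigma,\tau)$ be a uniform symmetry, $A=\sigma W$, and $B=\tau V$. This is a balanced code with $(\Omega,\mu)=(\cW,p)$ and $H(B)=H(V)$. It is secure because, for every input pair, $(A,B)$ is uniform over its level set.

Conversely, take a secure balanced code with $H(B)\le H(V)$. Since the columns are distinct, each $\tau_c=b(c,\cdot)$ is injective. So $H(B\mid\gamma)=H(V)$, and $B$ is independent of $\gamma$. Fix a value $c_0$ and rename Bob's symbols so that $\tau_{c_0}$ is the identity. Each $\tau_c$ is then a permutation preserving $q$, and almost everywhere
\[
f(\xi_c(\omega),v)=d(\omega,\tau_cv)=f(\xi_{c_0}(\omega),\tau_cv)\quad\mbox{for all }v.
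\]
Since the rows are distinct, $\xi_{c_0}=\sigma_c\circ\xi_c$ for a permutation $\sigma_c$, and $(\sigma_c,\tau_c)$ is a symmetry. Carol can compute $(\xi_{c_0}(A),B)=(\sigma_\gamma W,\tau_\gamma V)$, so she learns the orbit of $(W,V)$. By security, the orbit is a function of $F$. \hfill\QED

\subsection{Proof of Theorem \ref{thm:main}: converse}\label{sec:conv}

\begin{lemma}\label{lem:rows}
Every sequence of codes satisfying (\ref{eq:cor}) has $H(\vec W\mid X,Z)=o(L)$. Consequently $H(X)=LH(W)+I(X;Z)-o(L)$.
\end{lemma}

{\it Proof:} Draw $m$ independent copies of $\vec V$, independent of $(\vec W,Z)$. From $(X,Z)$ and these copies we can run Bob and Carol $m$ times. So the $m$ output sequences have conditional entropy $m\cdot o(L)$. The outputs and the copies determine $W_i$ whenever every symbol of $\cV$ occurs at position $i$ in some copy. Hence
\[
H(\vec W\mid X,Z)\le m\cdot o(L)+L|\cV|(1-q_{\min})^m\log|\cW|.
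\]
Let $L\to\infty$ and then $m\to\infty$. The second claim follows from $H(X\mid Z)=I(\vec W;X\mid Z)$. \hfill\QED

\medskip
In particular $R_1\ge H(W)$. Now take codes achieving $(H(W),R_2)$. Then $I(X;Z)=o(L)$. Choose positive $\epsilon=\epsilon_L\to0$ such that the leakage, $I(X;Z)$, $H(\vec F\mid X,Y)$, and $H(Y)-LR_2$ are all at most $\epsilon L$. Let $t=\lceil\epsilon^{-1/2}\rceil$, so that $t\to\infty$ and $t\epsilon\to0$.

\medskip
{\it Step 1: copies of Alice.} Keep $(Z,\vec V,Y)$, and draw $t$ independent inputs $\vec W^1,\ldots,\vec W^t$ for Alice. Let $X^j$ and $\vec F^j$ be the codeword and the output for $\vec W^j$. Boldface collects the $t$ copies. Thus $\bX=(X^1,\ldots,X^t)$, $\bW_i=(W_i^1,\ldots,W_i^t)$, $\bF_i=(F_i^1,\ldots,F_i^t)$, and $\vec\bF=(\bF_1,\ldots,\bF_L)$. The superscript $-j$ omits copy $j$. We have $H(\vec\bF\mid\bX,Y)\le t\epsilon L$, so
\begin{equation}
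H(\vec\bF\mid\bX)\le H(Y)+t\epsilon L\le L\big(R_2+(t+1)\epsilon\big).\label{eq:s1}
\end{equation}
The codewords $X^1,\ldots,X^t$ are conditionally independent given $Z$. Therefore
\[
I(\vec W^j,\vec V;\bX^{-j}\mid X^j,Y,\vec F^j)\le I(\vec W^j,\vec V,Z;\bX^{-j})=I(Z;\bX^{-j})\le(t-1)\epsilon L.
\]
Adding the leakage and $H(\vec\bF\mid\bX,Y)$, we obtain from the chain rule
\begin{equation}
I(\vec W^j,\vec V;\bX,\vec\bF\mid\vec F^j)\le2t\epsilon L.\label{eq:s2}
\end{equation}

{\it Step 2: one position.} Let $\theta$ be uniform over $\{1,\ldots,L\}$ and independent of everything else. Set
\begin{equation}
U=(\theta,\bX,\bF_1,\ldots,\bF_{\theta-1}),\qquad \bW=\bW_\theta,\qquad V=V_\theta,\qquad \bF=\bF_\theta.\label{eq:U}
\end{equation}
The entries $W^j$ of $\bW$ are i.i.d.\ with law $p$. The symbol $V$ has law $q$ and is independent of $(U,\bW)$, and $\bF=f(\bW,V)$ entrywise. By (\ref{eq:s1}) and the chain rule, $H(\bF\mid U)\le R_2+o(1)$. By subadditivity of entropy and (\ref{eq:s2}), for each $j$,
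\begin{equation}
I(W^j,V;U,\bF\mid F^j)\le H(W,V\mid F)-\frac1L\sum_iH(W^j_i,V_i\mid\bX,\vec\bF)\le2t\epsilon.\label{eq:s3}
\end{equation}

{\it Step 3: one value of $U$.} Let $\hat p_{\bW}$ be the empirical distribution of the entries of $\bW$. Define
\begin{align*}
a(u)&=\E\big[\|\hat p_{\bW}-p\|_1\ \big|\ U=u\big],\\
s(u)&=\frac1t\sum_{j}\sum_{\mathbf{y},w,v}\Big|\Pr(\bF=\mathbf{y},W^j=w,V=v\mid u)-\Pr(\bF=\mathbf{y}\mid u)\,\rho(w,v\mid y^j)\Big|.
\end{align*}
The law of large numbers gives $\E a(U)\to0$. Pinsker's inequality and (\ref{eq:s3}) give $\E s(U)\to0$. Choose positive $\eta\to0$ with $\E[a(U)+s(U)]\le\eta^2$. For each $L$, fix a value $u$ at which $H(\bF\mid U=u)+(a(u)+s(u))/\eta$ is at most its mean. Then
\begin{equation}
H(\bF\mid U=u)\le R_2+o(1),\qquad a(u)\to0,\qquad s(u)\to0.\label{eq:s4}
\end{equation}

We now read (\ref{eq:s4}) as an approximate balanced code, in which the vector $\bW$ is the randomizer and the copy index $j$ is Alice's symbol. List the vectors of $\cW^t$ as $\mathbf{w}(1),\mathbf{w}(2),\ldots$ in order of decreasing probability $\pi_L(c)=\Pr(\bW=\mathbf{w}(c)\mid u)$. Extend the list to all $c\in\mathbb{N}$ by repeating the last vector with probability $0$. Let $\Omega=\cW^{\mathbb{N}}$, a compact metrizable space, and let $\xi_c(\omega)=\omega_c$. Let $\mu_L$ be the law of $(w^j(c))_{c\in\mathbb{N}}$ for a uniform $j$.

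Fix an enumeration of $\mathbb{N}\times\cV$, which will be Bob's alphabet. Let $b_L(c,v)$ be the first pair $(c',v')$ with $f(\mathbf{w}(c'),v')=f(\mathbf{w}(c),v)$, and let $d(\omega,(c',v'))=f(\omega_{c'},v')$. Then
\begin{equation}
d(\omega,b_L(c,v))=f(\omega_c,v)\quad\mbox{for $\mu_L$-almost all }\omega.\label{eq:s5}
\end{equation}
With $\gamma_L\sim\pi_L$ independent of $V$, the symbol $B_L=b_L(\gamma_L,V)$ is a relabeling of $\bF$ given $U=u$.

\medskip
{\it Step 4: the limit.} Since the rows are distinct, the vectors $f(\bW,v)$, $v\in\cV$, determine $\bW$. So
\[
H(\gamma_L)\le\sum_vH(f(\bW,v)\mid U=u)\le H(\bF\mid U=u)/q_{\min}=O(1).
\]
As $\pi_L(c)\le1/c$, we have $\E\log\gamma_L\le H(\gamma_L)$, so the laws $\pi_L$ are tight. For fixed $(c,v)$ there are finitely many possible values of $b_L(c,v)$. We may therefore pass to a subsequence along which $\pi_L$ converges in $\ell_1$ to a distribution $\pi$, $\mu_L$ converges weakly to some $\mu$, and each $b_L(c,v)$ is eventually equal to some $b(c,v)$. Let $\gamma\sim\pi$ and $B=b(\gamma,V)$.

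If $\pi(c)>0$, then $a(u)\to0$ gives $\mu(\omega_c=w)=p(w)$. The identity (\ref{eq:s5}) involves finitely many coordinates, so it passes to the limit. Hence we have a balanced code. The law of $B_L$ converges pointwise to that of $B$, so Fatou's lemma gives $H(B)\le R_2$.

It remains to check security. Let $\Lambda(\omega)$ be the absolute difference of the two sides of (\ref{eq:point}), summed over $b,w,v$. Define $\Lambda_L$ in the same way from $(\pi_L,b_L)$, so that $\int\Lambda_L\,d\mu_L=s(u)$. Note that $\Lambda(\omega)$ is the $\ell_1$ norm of a sum over $c$, whose $c$-th term has norm at most $2\pi(c)$ and depends on finitely many coordinates of $\omega$. So $\Lambda$ is continuous. Also, for each $m$ and all large $L$,
\[
\sup_\omega|\Lambda_L(\omega)-\Lambda(\omega)|\le2\|\pi_L-\pi\|_1+4\Pr(\gamma>m).
\]
Thus $\Lambda_L\to\Lambda$ uniformly, and $\int\Lambda\,d\mu=\lim s(u)=0$. This is (\ref{eq:point}). \hfill\QED

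\subsection{Proof of Theorem \ref{thm:main}: achievability}\label{sec:ach}
The next lemma is a standard combination of channel synthesis \cite{Cuff} and binning \cite{WZ}. We state it in a form that also serves Section \ref{sec:and}.

\begin{lemma}\label{lem:comp}
Consider a sequence of schemes satisfying (\ref{eq:cor}) and (\ref{eq:sec}), in which Bob sends $Y$ and Alice sends a point $A$ drawn from a probability measure $\nu$ conditioned on a set $\mathcal{A}=\mathcal{A}(\vec W,Z)$. Suppose there are sets $\mathcal{C}=\mathcal{C}(Y)$ and numbers $a\ge c$, depending on $L$, such that with probability $1-o(1)$,
\[
\nu(\mathcal{A})\ge2^{-a},\qquad A\in\mathcal{C},\qquad\nu(\mathcal{C})\le2^{-c}.
\]
Then Alice's message can be replaced by one of $a-c+o(L)$ bits, while (\ref{eq:cor}) and (\ref{eq:sec}) continue to hold.
\end{lemma}

{\it Proof:} Let $s=L^{2/3}$. Draw a codebook of $M=\lceil2^{a+s}\rceil$ independent points from $\nu$, each with an independent uniform label of $\lceil a-c+2s\rceil$ bits. Let $N$ be the number of entries in $\mathcal{A}$. Alice picks the index $J$ of one of them uniformly ($J=1$ if $N=0$) and sends its label. Carol looks for a unique entry in $\mathcal{C}$ with this label and uses it as $A$.

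Compare this with the {\em planted} experiment, in which $J$ is uniform, entry $J$ is $A$, and the other entries are independent with law $\nu$. Given the inputs and $Z$, the planted law of the codebook and $J$ has density $N/(M\nu(\mathcal{A}))$ with respect to the true law. As $N$ is binomial, the two laws are within total variation distance $(M\nu(\mathcal{A}))^{-1/2}$. So the two experiments are within distance
\[
\delta=\Pr(\nu(\mathcal{A})<2^{-a})+2^{-s/2}=o(1).
\]
In the planted experiment, Carol fails to identify $J$ with probability at most $2^{1-s}+o(1)$. Her view, including the codebook, is a randomized function of $(A,Y)$, so it leaks no more than $(A,Y)$ does. Passing to the true experiment adds at most $\delta$ to the error. By a maximal coupling, it changes the conditional entropy of the inputs, and hence the leakage, by at most
\begin{equation}
h(\delta)+\delta L\log|\cW\times\cV|.\label{eq:cont}
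\end{equation}
The true codebook is independent of the inputs and $Z$. By Markov's inequality, some fixed codebook has both error and leakage at most three times their averages. \hfill\QED

\medskip
Now use a secure balanced code independently at each of $L$ positions. The error and the leakage are zero. Apply Lemma \ref{lem:comp} with $\nu=\mu^L$, $\mathcal{C}=\Omega^L$, $c=0$, and $a=LH(W)+L^{2/3}$. Here $\nu(\mathcal{A})=\prod_ip(W_i)$, so Hoeffding's inequality shows that $\delta$ decays exponentially in $L^{1/3}$. Thus Alice's rate is $H(W)$, and by (\ref{eq:cont}) the leakage tends to $0$. Bob compresses his i.i.d.\ symbols to $LH(B)+o(L)$ bits with vanishing error, which cannot increase the leakage. The proof of Theorem \ref{thm:main} is complete. \hfill\QED

\section{Generalization: the AND Function}\label{sec:and}
For some functions, security forces Alice's rate above $H(W)$. Copies of Alice still give a converse at her minimum rate, but the code that reaches this rate is no longer built position by position. We show this for the binary AND function $F=WV$.

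\begin{theorem}\label{thm:and}
Let $k$ be a prime power. Let $W$ and $V$ be independent bits, with $\Pr(W=0)=1/k$ and $V$ uniform. Let $R^*=H(F)+\frac12H(W)$. Under the weak security constraint (\ref{eq:sec}), the following hold.
\begin{enumerate}
\item[(a)] Every achievable pair has $R_1\ge R^*$.
\item[(b)] If $(R^*,R_2)$ is achievable, then $R_2\ge1+\frac12\log k$.
\item[(c)] The pair $(R^*,R_2)$ is achievable for some finite $R_2$.
\end{enumerate}
\end{theorem}

\begin{example}
For uniform bits ($k=2$), the scheme of \cite{ZS} has both rates equal to $h(1/4)+3/4=1.561\ldots$. By Theorem \ref{thm:and} and symmetry, the least rate of either user is $h(1/4)+1/2=1.311\ldots$, and the other user then needs at least $1.5$. So the region is not a quadrant. With zero error and perfect security it is a quadrant, with corner $(\log3,\log3)$ \cite{FKN,DPP}.
\end{example}

Say that a formula has the {\em usual form} if it is a union, or the closed convex hull of a union, of regions $\{R_1,R_2\ge0:\ a_mR_1+b_mR_2\ge I_m,\ m=1,\ldots,M\}$. Here the coefficients $a_m,b_m\ge0$ are fixed, and each $I_m$ is a fixed linear combination of entropies. The union is over any set, depending on $(p,q)$, of joint distributions on fixed finite alphabets.

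\begin{corollary}\label{cor:and}
No formula of the usual form gives the rate region of AND for all independent input distributions.
\end{corollary}

{\it Proof:} The $I_m$ are bounded. So there is a constant $C$, independent of the distribution, such that $(R_1,C)$ satisfies the formula whenever $(R_1,R_2)$ does. By (c), the pair $(R^*,C)$ would be achievable for every prime power $k$, contradicting (b). \hfill\QED

\subsection{Converse}
Part (a) is a bound of the type proved in \cite{DPP}. We derive it with a remainder term that is needed for (b).

First, $Y$ is nearly independent of $\vec V$. When $W_i=0$ the output $F_i$ is constant, and $W_i$ is independent of $(\vec V,Y)$. Writing $V_{<i}=(V_1,\ldots,V_{i-1})$, we get
\[
o(L)=I(\vec W,\vec V;Y\mid\vec F)\ge\sum_iI(W_i,V_i;Y,V_{<i}\mid F_i)\ge\frac1k\sum_iI(V_i;Y,V_{<i})=\frac1kI(\vec V;Y).
\]
So $I(\vec F;Y)=o(L)$. Let $\Delta=I(X;Z,\vec V\mid Y,\vec F)$. Then
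\[
H(X)\ge H(X\mid Y)=I(X;\vec F\mid Y)+\Delta+H(X\mid Z,\vec V,\vec F).
\]
The first term on the right is $LH(F)-o(L)$. By Lemma \ref{lem:rows}, the last is $LH(W\mid V,F)-o(L)$, where $H(W\mid V,F)=\frac12H(W)$. Hence $H(X)\ge LR^*+\Delta-o(L)$. This proves (a), and it shows that $\Delta=o(L)$ when $R_1=R^*$.

For (b), fix $t$ and form the copies as in Section \ref{sec:conv}. The outputs $\vec\bF^{-j}$ are generated from $\vec V$ by independent noise, so $I(\vec W^j,\vec V;X^j,Y\mid\vec\bF)$ is at most the leakage. The copies are conditionally independent given $(Z,\vec V)$, so
\[
I(\vec W^j,\vec V;\bX^{-j}\mid X^j,Y,\vec\bF)\le\sum_{j'\ne j}\Big[H(X^{j'}\mid Y,\vec F^{j'})-H(X^{j'}\mid Z,\vec V,\vec F^{j'})\Big]=(t-1)\Delta.
\]
Thus $I(\vec W^j,\vec V;\bX\mid\vec\bF)=o(L)$. Pass to one position as in (\ref{eq:U}). Subadditivity gives $I(W^j,V;U\mid\bF)=o(1)$. When $V=0$ the vector $\bF$ is constant, and $V$ is independent of $(U,\bW)$. Hence $I(W^j;U)=o(1)$, and $\max_j\Pr(W^j=0\mid U)\to1/k$ in probability.

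Given $U$, every vector with a zero entry has probability at most this maximum. Therefore $H(\bW\mid U)\ge(1-(1-1/k)^t)\log k-o(1)$. As in (\ref{eq:s1}),
\[
R_2+o(1)\ge H(\bF\mid U)=H(V)+H(\bF\mid V,U)-H(V\mid\bF,U)\ge1+\tfrac12H(\bW\mid U)-H(V\mid\bF).
\]
The vector $\bF$ determines $V$ except with probability $k^{-t}/2$. Letting $L\to\infty$ and then $t\to\infty$ proves (b). \hfill\QED

\subsection{Expand-and-randomize over a function field}
We now prove (c). Alice expands her whole block into one function on an algebraic curve, and Bob hides his block in a random divisor class. Curves were introduced into secure computation in \cite{CC}, and counting divisor classes is a standard way to find a good divisor \cite{CCX}.

We use the Riemann--Roch theorem and three further facts about function fields with constant field $\mathbb{F}_k$ and genus $g$. For infinitely many $L$, there is such a field $K$ with $L$ rational places $P_1,\ldots,P_L$ and $g=O(L)$, where the constant depends on $k$ \cite{Serre}. The number $h_K$ of divisor classes of each degree is at most $(1+\sqrt k)^{2g}$. The number of places of degree $e$ differs from $k^e/e$ by at most $(2+7g)k^{e/2}/e$. For the last two facts see \cite[Chapter 5]{Stich}.

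Let $\ell=\lceil\sqrt L\rceil$ and $e=2g+4L$. For large $L$ there are at least $k^e/(2e)$ places of degree $e$. Fix one of them, $Q$, with residue field $\mathbb{F}=\mathbb{F}_{k^e}$. In every divisor class fix a representative whose support avoids $Q$. We identify binary sequences with subsets of $\{1,\ldots,L\}$, and write $P_I=\sum_{i\in I}P_i$ and $P=P_1+\cdots+P_L$. For $u$ in the Riemann--Roch space $\cL(D)$, let
\[
\supp_D(u)=\{i:\ u\notin\cL(D-P_i)\}.
\]

{\it A random divisor.} Let $D$ represent a uniform class of degree $g-1+L+\ell$. Call $D$ {\em good} if $\dim\cL(D-P)=\ell$. In that case every divisor $\ge D-P$ is non-special. So evaluation at $P_1,\ldots,P_L$, normalized by local parameters, maps $\cL(D)$ onto $\mathbb{F}_k^L$ with a kernel of dimension $\ell$.

By Riemann--Roch, the number of classes that are not good is at most the number $N$ of effective divisors of degree $g-1-\ell$. Adding a place of degree $e$ to such a divisor gives an effective divisor of degree $g-1-\ell+e>2g-2$. These sums are distinct because $e>g$. There are at most $h_Kk^{e-\ell}$ effective divisors of that degree, so $Nk^e/(2e)\le h_Kk^{e-\ell}$. Thus $D$ is good with probability at least $1-2ek^{-\ell}=1-o(1)$.

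\medskip
{\it The scheme.} Alice and Bob share $D$, a uniform $\gamma\in\mathbb{F}^\times$, and a uniform $z\in\mathbb{F}$, all independent. Alice draws $s$ uniformly from $\{s\in\cL(D):\supp_D(s)=\vec W\}$. If $D$ is not good, she takes $s=0$. Bob draws $r$ uniformly from $\cL(D-P_{\vec V})$. He sets $D_1=D+P-P_{\vec V}$, takes the representative $D'$ of its class, and takes a function $\varphi$ with divisor $D_1-D'$. This function has no zero or pole at $Q$, and multiplication by it is an isomorphism $\cL(D_1)\to\cL(D')$ that preserves supports. The messages are
\[
A=\gamma\,s(Q)+z,\qquad Y=(D',\gamma',z')=\big(D',\ \gamma/\varphi(Q),\ \gamma\,r(Q)-z\big).
\]
Bob sends at most $\log(L+1)+\log h_K+2e\log k+1=O(L)$ bits.

\medskip
{\it Correctness.} We have $A+z'=\gamma'u(Q)$, where $u=\varphi\cdot(s+r)\in\cL(D')$. Since $\deg D'<e$, the value $u(Q)$ determines $u$. Let $D$ be good. For $i\notin\vec V$ we have $s+r\in\cL(D)\subseteq\cL(D_1-P_i)$. For $i\in\vec V$, the divisors $D$ and $D_1$ agree at $P_i$, and $r$ evaluates to zero there. Therefore $\supp_{D'}(u)=\vec W\cap\vec V=\vec F$, which is Carol's estimate.

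\medskip
{\it Security.} Fix the inputs and a good $D$. Because $\vec F\subseteq\vec V$, the elements of $\cL(D_1)$ with support $\vec F$ are exactly the elements of $\cL(D)$ whose evaluations at the positions in $\vec V$ have support $\vec F$. The evaluations of $s$ at these positions are uniform subject to this condition, and $r$ is uniform over the kernel of this evaluation map. So $u$ is uniform over $\{u\in\cL(D'):\supp_{D'}(u)=\vec F\}$. The pair $(\gamma',z')$ is uniform and independent of $(D,u)$.

For random $D$, the class of $D'$ is uniform among those of its degree, and the degree depends only on $|\vec V|$. Hence, up to total variation distance $o(1)$, Carol's view can be generated from $(\vec F,|\vec V|)$. By the bound (\ref{eq:cont}), the leakage is at most $\log(L+1)+o(L)$.

\medskip
{\it Alice's rate.} Apply Lemma \ref{lem:comp} with $\nu$ uniform over $\mathbb{F}$, and write $\alpha=1-1/k$. For good $D$, the point $A$ is uniform over a set $\mathcal{A}$ of size $k^\ell(k-1)^{|\vec W|}$. Let $\mathcal{C}$ be the set of values $\gamma'u(Q)-z'$, where $u$ ranges over the elements of $\cL(D')$ whose support size is within $L^{2/3}$ of $\alpha L/2$. For good $D$, the kernel of evaluation on $\cL(D')$ has dimension
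\[
\dim\cL(D'-P)=\dim\cL(D-P_{\vec V})=\ell+L-|\vec V|.
\]
So with probability $1-o(1)$ we have $A\in\mathcal{C}$ and
\begin{align*}
\log|\mathcal{A}|&\ge L\alpha\log(k-1)-o(L),\\
\log|\mathcal{C}|&\le L\Big(\tfrac12\log k+H(F)+\tfrac\alpha2\log(k-1)\Big)+o(L).
\end{align*}
Since $\log k-\alpha\log(k-1)=H(W)$, the two bounds differ by $LR^*+o(L)$. This proves (c). \hfill\QED

\section{Discussion}
For independent inputs, we have characterized the part of the rate region where Alice sends only the entropy of her input. There, scalar expand-and-randomize codes are optimal once the expanded alphabet may be any probability space. At the rate pairs of Theorems \ref{thm:switch}, \ref{thm:design}, and \ref{thm:field}, the expanded alphabet must carry a partition into equal parts, a symmetric design, or a projective space over a finite field. So the algebraic structure that \cite{ZS} uses as a tool is in some cases forced by the rates, and any complete description of the region must account for it.

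Our negative results have a specific scope. Theorem \ref{thm:noformula} and Corollary \ref{cor:and} use sequences of distributions in which one probability tends to $0$. They do not exclude formulas whose alphabets grow as the smallest input probability decreases, and they do not show that the region is uncomputable. Corollary \ref{cor:and} covers the usual form only, and we do not know whether AND has a formula in the sense of Definition \ref{def:formula}.

For the AND of uniform bits, the minimum sum rate remains open, as does the least rate of Bob at $R_1=R^*$. Our upper bound on the latter depends on the ratio of genus to rational places for curves over $\mathbb{F}_2$. It would be interesting to know whether curves are necessary there, as fields are in Theorem \ref{thm:field}.

\end{document}
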